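# A SHORT PROOF OF THE FUSION GUARANTEE FOR COMPRESSED SENSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fusion of Algorithms for Compressed Sensing (FACS) combines the support-sets found by several sparse recovery algorithms into one signal estimate. For a $K$-sparse signal and a joint support-set of size $R$, Ambat, Chatterjee and Hari gave a sufficient condition for FACS to improve on a participating algorithm, assuming the Restricted Isometry Property (RIP) of order $R+K$. We prove their theorem under the same assumptions, with better constants, by a single comparison of residuals. The proof uses the definition of RIP, Pythagoras' theorem and the triangle inequality, and needs no auxiliary lemma.

***Index Terms*:** Compressed Sensing, Fusion, Restricted Isometry Property, Least Squares, Hard Thresholding

## 1. INTRODUCTION

Different recovery algorithms in Compressed Sensing (CS) may find different parts of the support of a sparse signal. FACS [1] exploits this by fitting the measurements on the union of the estimated support-sets, keeping the $K$ largest coefficients, and fitting again. The main theorem of [1] guarantees a gain over a participating algorithm when the union misses sufficiently less signal energy than that algorithm does. The required margin depends on the noise and on the restricted isometry constant.

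In this paper we prove the theorem by following the residual through the algorithm. Its norm is what least squares (LS) minimizes, so neither LS step needs an error estimate of its own. The first supplies an exact identity, and the second cannot increase the residual norm.

***Relation to prior work:*** The original proof is outlined in [1], with details deferred to [2]. The same argument is written out for multiple measurement vectors in [3]. It separately bounds the coefficient error of the first fit, the signal energy lost in pruning, and the coefficient error of the second fit, using RIP estimates of Needell and Tropp [4]. The same three operations occur in Subspace Pursuit [5], for which Song, Xia and Liu [6] give a sharper analysis along these lines.

The closest precedent for our method is the analysis of two-stage hard thresholding through its objective value, by Jain, Tewari and Dhillon [7] and by Jain, Tewari and Kar [8]. In particular, [8, Sec. 5.1] observes that thresholding a restricted minimizer raises the objective by a controlled amount. Inequality (8) below is an LS form of that idea, which we derive directly. Comparing the pruned vector with a sparse competitor is also standard, as in the pruning lemma of [4]. Our contribution is to show that one such residual comparison, made against the signal restricted to the union, replaces all three estimates in the FACS analysis and loses nothing in the constants.

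## 2. COMPRESSED SENSING: PRELIMINARIES

Let $\mathbf x\in\mathbb R^N$ be $K$-sparse, meaning that it has at most $K$ non-zero entries. We observe

$$\mathbf b=\mathbf A\mathbf x+\mathbf w, \tag{1}$$

with $\mathbf A\in\mathbb R^{M\times N}$ and an arbitrary noise vector $\mathbf w\in\mathbb R^M$.

**Definition 1** ([9]). *The restricted isometry constant $\delta_s$ of $\mathbf A$ is the least non-negative number such that*

$$(1-\delta_s)\|\mathbf z\|^2\le\|\mathbf A\mathbf z\|^2\le(1+\delta_s)\|\mathbf z\|^2 \tag{2}$$

*for every $s$-sparse $\mathbf z$. If $\delta_s<1$, then $\mathbf A$ has the RIP of order $s$.*

*Notations:* All norms are Euclidean. For an index set $\mathcal T$ with complement $\mathcal T^c$, the vector $\mathbf z_{\mathcal T}\in\mathbb R^N$ agrees with $\mathbf z$ on $\mathcal T$ and is zero elsewhere. The vector $\mathbf z^K$ keeps $K$ entries of $\mathbf z$ of largest magnitude, with ties broken arbitrarily, and sets the others to zero. It is thus a nearest $K$-sparse vector to $\mathbf z$.

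## 3. ANALYSIS OF THE FUSION FRAMEWORK

### 3.1. The FACS Algorithm

Suppose that $P\ge2$ algorithms participate. The $i$th returns a support-set $\hat{\mathcal T}_i$ of size $K$ and an estimate $\hat{\mathbf x}_i$ that vanishes outside $\hat{\mathcal T}_i$. Let $R\le M$ be the size of the union of these sets. Algorithm 1 is the procedure of [1], with each pseudo-inverse written as the LS problem it solves. Both minimizers are unique when $\delta_{R+K}<1$.

> **Algorithm 1** FACS [1]
>
> 1. Set $\Gamma=\bigcup_{i=1}^P\hat{\mathcal T}_i$.
> 2. Let $\mathbf v$ minimize $\|\mathbf b-\mathbf A\mathbf z\|$ over all $\mathbf z$ supported in $\Gamma$.
> 3. Set $\hat{\mathcal T}=\operatorname{supp}(\mathbf v^K)$.
> 4. Output the minimizer $\hat{\mathbf x}$ of $\|\mathbf b-\mathbf A\mathbf z\|$ over all $\mathbf z$ supported in $\hat{\mathcal T}$.

### 3.2. Theoretical Guarantees

An estimate $\mathbf z$ is judged by its Signal-to-Reconstruction-Error Ratio,

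$$\mathrm{SRER}(\mathbf z)=\frac{\|\mathbf x\|^2}{\|\mathbf x-\mathbf z\|^2}, \tag{3}$$

which is taken to be $+\infty$ for exact recovery. The last assertion of the following theorem is Theorem 1 of [1].

**Theorem 1.** *Let $\mathbf x$ in (1) be $K$-sparse, and suppose that $\delta=\delta_{R+K}<1$. Then the output of FACS satisfies*

$$\|\mathbf x-\hat{\mathbf x}\|\le\frac{(1+\delta)\|\mathbf x_{\Gamma^c}\|+2\|\mathbf w\|}{1-\delta}. \tag{4}$$

*Suppose also that $\mathbf x_{\Gamma^c}$ and $\mathbf x_{\hat{\mathcal T}_i^c}$ are non-zero, and put $\eta_i=\|\mathbf x_{\Gamma^c}\|/\|\mathbf x_{\hat{\mathcal T}_i^c}\|$ and $\zeta=\|\mathbf w\|/\|\mathbf x_{\Gamma^c}\|$. Then*

$$\frac{\mathrm{SRER}(\hat{\mathbf x})}{\mathrm{SRER}(\hat{\mathbf x}_i)}\ge\left(\frac{1-\delta}{(1+\delta+2\zeta)\eta_i}\right)^2\ge\left(\frac{(1-\delta)^2}{(1+\delta+3\zeta)\eta_i}\right)^2. \tag{5}$$

*In particular, if $\eta_i<(1-\delta)^2/(1+\delta+3\zeta)$, then FACS improves on the $i$th algorithm, with an SRER gain of at least the rightmost expression in (5).*

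*Proof:* Put $\kappa=(1+\delta)/(1-\delta)\ge1$. Every vector to which we apply (2) is supported in $\Gamma\cup\operatorname{supp}(\mathbf x)$, which has at most $R+K$ elements.

Since $\mathbf x_\Gamma$ is $K$-sparse, we have $\|\mathbf v^K-\mathbf v\|\le\|\mathbf x_\Gamma-\mathbf v\|$. Hence, by (2),

$$\|\mathbf A(\mathbf v^K-\mathbf v)\|^2\le(1+\delta)\|\mathbf x_\Gamma-\mathbf v\|^2\le\kappa\|\mathbf A(\mathbf x_\Gamma-\mathbf v)\|^2. \tag{6}$$

The LS residual $\mathbf b-\mathbf A\mathbf v$ is orthogonal to the columns of $\mathbf A$ indexed by $\Gamma$. So for every $\mathbf z$ supported in $\Gamma$,

$$\|\mathbf b-\mathbf A\mathbf z\|^2=\|\mathbf b-\mathbf A\mathbf v\|^2+\|\mathbf A(\mathbf z-\mathbf v)\|^2. \tag{7}$$

Add $\|\mathbf b-\mathbf A\mathbf v\|^2\le\kappa\|\mathbf b-\mathbf A\mathbf v\|^2$ to the outer terms of (6), and apply (7) with $\mathbf z=\mathbf v^K$ and $\mathbf z=\mathbf x_\Gamma$. Together with the minimality of $\hat{\mathbf x}$ in step 4, this gives

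$$\|\mathbf b-\mathbf A\hat{\mathbf x}\|^2\le\|\mathbf b-\mathbf A\mathbf v^K\|^2\le\kappa\|\mathbf b-\mathbf A\mathbf x_\Gamma\|^2. \tag{8}$$

Now $\mathbf A(\mathbf x-\hat{\mathbf x})=(\mathbf b-\mathbf A\hat{\mathbf x})-\mathbf w$ and $\mathbf b-\mathbf A\mathbf x_\Gamma=\mathbf A\mathbf x_{\Gamma^c}+\mathbf w$. By (2), (8) and the triangle inequality,

$$\sqrt{1-\delta}\,\|\mathbf x-\hat{\mathbf x}\|\le\|\mathbf b-\mathbf A\hat{\mathbf x}\|+\|\mathbf w\|\le\sqrt\kappa\left(\sqrt{1+\delta}\,\|\mathbf x_{\Gamma^c}\|+\|\mathbf w\|\right)+\|\mathbf w\|.$$

Multiplying by $\sqrt{1-\delta}$ and using $\sqrt{1+\delta}+\sqrt{1-\delta}\le2$ proves (4).

Finally, $\hat{\mathbf x}_i$ vanishes on $\hat{\mathcal T}_i^c$, so $\|\mathbf x_{\Gamma^c}\|=\eta_i\|\mathbf x_{\hat{\mathcal T}_i^c}\|\le\eta_i\|\mathbf x-\hat{\mathbf x}_i\|$. Thus (4) yields

$$\|\mathbf x-\hat{\mathbf x}\|\le\frac{1+\delta+2\zeta}{1-\delta}\,\eta_i\,\|\mathbf x-\hat{\mathbf x}_i\|,$$

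which is the first inequality in (5). The second holds because $0<1-\delta\le1$ and $\zeta\ge0$. The stated condition on $\eta_i$ says exactly that the rightmost expression exceeds one. ∎

The bound (4) also covers the cases excluded from (5). If either $\mathbf x_{\hat{\mathcal T}_i^c}$ or $\mathbf x_{\Gamma^c}$ is zero, then $\Gamma$ contains the true support. The error is then at most $2\|\mathbf w\|/(1-\delta)$, so recovery from clean measurements is exact.

## 4. COMPARISON WITH EARLIER RESULTS

### 4.1. Ingredients of the Proofs

The argument of [1, 3] needs three consequences of RIP, taken from Proposition 3.1 and Corollary 3.3 of [4]. They bound the pseudo-inverse of a column sub-matrix, the inverse of its Gram matrix, and the correlation between disjoint sets of columns. These bounds are applied to each LS step, and the two results are linked by a further estimate on the discarded set $\Gamma\setminus\hat{\mathcal T}$.

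The proof above uses none of the three bounds. It also never estimates the error of $\mathbf v$ or the signal energy on $\Gamma\setminus\hat{\mathcal T}$. Everything it needs about the fitting and pruning steps is contained in (8).

### 4.2. Constants

By (5), a gain is guaranteed as soon as $\eta_i<(1-\delta)/(1+\delta+2\zeta)$. For example, at $\delta=\zeta=1/2$ this requires $\eta_i<1/5$, whereas [1] requires $\eta_i<1/12$.

We do not claim that (4) is optimal. For clean measurements, the longer route through [6, Lemma 5] gives a smaller coefficient of $\|\mathbf x_{\Gamma^c}\|$.

## 5. CONCLUSIONS

For a $K$-sparse signal and $\delta_{R+K}<1$, the squared residual norm of FACS is at most $(1+\delta_{R+K})/(1-\delta_{R+K})$ times that of the signal restricted to the joint support-set. This comparison follows from Pythagoras' theorem and the definition of RIP, and it gives the full SRER guarantee of [1] with improved constants.

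## 6. REFERENCES

[1] S. K. Ambat, S. Chatterjee, and K. V. S. Hari, "Fusion of algorithms for compressed sensing," in *Proc. IEEE ICASSP*, 2013.

[2] S. K. Ambat, S. Chatterjee, and K. V. S. Hari, "Fusion of algorithms for compressed sensing," *IEEE Trans. Signal Process.*, vol. 61, no. 14, 2013.

[3] Deepa K. G., S. K. Ambat, and K. V. S. Hari, "Fusion of sparse reconstruction algorithms for multiple measurement vectors," arXiv:1504.01705, 2015.

[4] D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, vol. 26, no. 3, pp. 301–321, 2009.

[5] W. Dai and O. Milenkovic, "Subspace pursuit for compressive sensing signal reconstruction," *IEEE Trans. Inf. Theory*, vol. 55, no. 5, pp. 2230–2249, 2009.

[6] C.-B. Song, S.-T. Xia, and X.-J. Liu, "Improved analyses for SP and CoSaMP algorithms in terms of restricted isometry constants," arXiv:1309.6073, 2013.

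[7] P. Jain, A. Tewari, and I. S. Dhillon, "Orthogonal matching pursuit with replacement," in *Advances in Neural Information Processing Systems*, 2011, arXiv:1106.2774.

[8] P. Jain, A. Tewari, and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," in *Advances in Neural Information Processing Systems*, 2014, arXiv:1410.5137.

[9] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, no. 12, pp. 4203–4215, 2005.
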